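# Viscosity approximation with MK contractions in a prescribed number of steps: sharp residual bounds and a cubic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the fixed point residual of the viscosity method of Lv and Fong can be made in $N$ steps. The number $N$ is known in advance, the constraint set is a bounded subset of a Hilbert space, and the Meir–Keeler contraction satisfies $\|g(x)-g(y)\|\le\|x-y\|-\psi(\|x-y\|)$ for a known modulus $\psi$. Call a control monotone if the ratio of the viscosity weight to the fixed point weight is nonincreasing. Among monotone controls, the optimal worst-case residual has order $r_N/\sqrt N$, where $r_N\psi(r_N)=1/N$. For moduli of power type $t^p$, this is $N^{-1/2-1/(p+1)}$. If $1\le p\le3$, no control achieves a better order. If $p>3$, a control that alternates long blocks of steps beats every monotone control by a power of $N$; the exact optimal order in this range is left open. For Banach contractions with constant $1-\kappa$, where $\kappa\le1/4$ and $N\ge\kappa^{-2}$, the optimum over all controls has order $1/(\sqrt\kappa\,N)$.

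**Keywords.** Asymptotic regularity; Lower bound; Meir–Keeler contraction; Split feasibility problem; Viscosity approximation.

## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is a bounded linear operator. We write $Proj$ for nearest point projections and $F(T)$ for the fixed point set of $T$. The split feasibility problem of Censor and Elfving [4] asks for a point of $Sol(SFP)=\{x\in C:Ax\in Q\}$. Given nonexpansive mappings $T_1,T_2,\dots$ of $C$ into itself, we consider the problem of finding
$$x\in\Omega:=\bigcap_{i\ge1}F(T_i)\cap Sol(SFP).\tag{1.1}$$

Recall that $g:C\to C$ is a Meir–Keeler (MK) contraction [11] if, for every $\varepsilon>0$, there is $\varepsilon'>\varepsilon$ such that $\varepsilon\le\|x-y\|<\varepsilon'$ implies $\|g(x)-g(y)\|<\varepsilon$.

In 1967, Halpern [7] obtained strong convergence to a fixed point of a nonexpansive mapping by pulling each iterate towards an anchor. In 2000, Moudafi [12] replaced the anchor by a Banach contraction, and in 2007 Suzuki [17] allowed MK contractions. For (1.1), Lv and Fong [10] proposed the iteration
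$$x_{n+1}=Proj_C\big(\alpha_ng(x_n)+\gamma_n(x_n-\mu_nMx_n)+\beta_nW_nx_n\big),\tag{1.2}$$
where $M=A^*(I-Proj_Q)A$, $\alpha_n+\beta_n+\gamma_n=1$, $g$ is an MK contraction, and $W_n$ is built from $T_1,\dots,T_n$ as in Section 2. Their theorem asserts strong convergence and gives no rate. Apart from the ranges of the parameters, its conditions on them are asymptotic. The first $N$ steps can therefore be chosen freely, and we ask what the best choice achieves.

Residual bounds are well understood in the classical cases. The Mann iteration has rate $O(n^{-1/2})$ [2], and slow rotations are the standard obstruction to a better one; see [3]. Halpern's iteration has the optimal rate $O(1/n)$ [9, 13]. Sabach and Shtern [14] proved the rate $O(1/n)$ for a Banach contraction with constant $1-\kappa$; see [5, 6] for recent versions. These results take $\alpha_n$ of order $1/(\kappa n)$, which keeps the worst-case residual at least of that order (Remark 3.4). Sulaver [16] obtained rates for $W$-mappings and Banach contractions under error bounds. For MK contractions, the closest work known to us is that of Kohlenbach and Pinto [8]. They transfer rates of convergence and metastability from Halpern's iteration to its viscosity version.

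In this paper, for bounded $C$ and known $N$, we find the optimal order of the residual among monotone controls for every modulus of contraction. For moduli of power type $t^p$, we show that monotone controls are optimal among all controls exactly when $p\le3$. For Banach contractions and $N\ge\kappa^{-2}$, the factor $1/\kappa$ improves to $1/\sqrt\kappa$, and this is best possible.

Our controls bring $\alpha_n$ down to zero at the horizon. This device is known for subgradient methods [19], and the role of a known horizon in smooth minimization is studied in [18]. Here, a summation by parts shows that the cost of varying $\alpha_n$ is of second order. The lower bounds use nonlinear mappings in which one coordinate records the recent size of $\alpha_n$ and steers a slow rotation of the others. We do not use the convergence theorem of [10].

## 2. Preliminaries

A *modulus* is a continuous function $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(t)/t$ is nondecreasing on $(0,\infty)$ with values in $(0,1/4]$. We say that $g$ *has modulus* $\psi$ if
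$$\|g(x)-g(y)\|\le\|x-y\|-\psi(\|x-y\|),\quad\forall x,y\in C.$$
This is weak contractivity in the sense of [1]. The moduli of power type are $\psi_p(t)=\frac14\min\{t,t^p\}$, $p\ge1$.

For a modulus $\psi$, define $r_N>0$ by
$$r_N\psi(r_N)=1/N .$$
If $N\psi(1)\ge1$, then $N\ge4$ and $2N^{-1/2}\le r_N\le1$.

**Lemma 2.1.** *A mapping $g:C\to C$ is an MK contraction if and only if it has a modulus.*

*Proof.* Let $g$ be an MK contraction. By [17, Proposition 2], for each $t>0$ there is $k\in(0,1]$ such that $\|g(x)-g(y)\|\le(1-k)\|x-y\|$ whenever $\|x-y\|\ge t$. The largest such $k=k(t)$ is nondecreasing in $t$, so $\psi(t)=\frac14\int_0^tk$ is a modulus of $g$. For the converse, take $\varepsilon'=\varepsilon/(1-\psi(\varepsilon)/\varepsilon)$. □

In particular, such a $g$ has a unique fixed point [11], which we denote by $o$.

Fix weights $0<\delta_i\le\delta<1$. Put $V_{n,n+1}=I$,
$$V_{n,k}=\delta_kT_kV_{n,k+1}+(1-\delta_k)I\quad(k=n,\dots,1),$$
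and $W_n=V_{n,1}$. If the $T_i$ have a common fixed point, then $W_n$ converges pointwise to a nonexpansive mapping $W$ with $F(W)=\bigcap_iF(T_i)$ [15].

A *problem of modulus $\psi$* consists of the data above and a point $x_1\in C$, where
$$\operatorname{diam}C\le2,\qquad\|A\|\le1,\qquad\Omega\ne\emptyset,\qquad g\text{ has modulus }\psi.$$
For such a problem, $M$ is firmly nonexpansive and $\|Mx\|\le2$ on $C$. Also $\|W_mx-W_nx\|\le\delta^n\|V_{m,n+1}x-x\|$ for $m>n$, so
$$\|Wx-W_nx\|\le2\delta^n.\tag{2.1}$$

We measure the residual by
$$\operatorname{res}(x)=\|x-Sx\|,\qquad S=Proj_C\circ R,\qquad R=\tfrac12(I-M)+\tfrac12W.$$
It vanishes exactly on $\Omega$. Indeed, for $\bar x\in\Omega$ we have $\langle Mx,x-\bar x\rangle\ge\operatorname{dist}(Ax,Q)^2\ge\|Mx\|^2$, and hence
$$\|Sx-\bar x\|^2\le\|x-\bar x\|^2-\tfrac12\operatorname{dist}(Ax,Q)^2.$$
Thus $Sx=x$ forces $Ax\in Q$, and then $Wx=x$. The converse is clear.

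A *control* is a choice, for $1\le n\le N$, of $\alpha_n,\beta_n,\gamma_n\ge0$ with sum $1$ and of $\mu_n\in[0,2]$. It is *monotone* if $\beta_n>0$ and $\alpha_n/\beta_n$ is nonincreasing. Define
$$E_N(\psi)=\inf_{\text{controls}}\ \sup_{\text{problems of modulus }\psi}\operatorname{res}(x_{N+1}),$$
and define $E_N^\downarrow(\psi)$ in the same way with monotone controls. Using open parameter ranges, as in [10], does not change $E_N$, since $x_{N+1}$ depends continuously on the control, uniformly over problems.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\delta_1$ and $\delta$, and also on $p$ when $\psi=\psi_p$.

If $Q=H_2$, $T_1=T$ and $T_i=I$ for $i\ge2$, then $\operatorname{res}(x)=\frac{\delta_1}2\|x-Tx\|$, and (1.2) becomes
$$x_{n+1}=(1-\alpha_n-c_n)x_n+\alpha_ng(x_n)+c_nTx_n,\qquad c_n=\delta_1\beta_n.\tag{2.2}$$
All our lower bounds use this special case.

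**Lemma 2.2.** *If $q>0$, $t_i,h_i\ge0$ and $t_{i+1}\le t_i-h_it_i^{1+q}$, then $t_n\le(q\sum_{i<n}h_i)^{-1/q}$.*

*Proof.* If $t_n>0$, convexity gives $t_{i+1}^{-q}\ge t_i^{-q}+qh_i$ for $i<n$. □

The next lemma compares two steps with different viscosity weights. Its term of first order in $\eta$ is a difference, so it can be summed by parts.

**Lemma 2.3.** *Let $U=R$ or $U=I$, let $0\le\alpha'\le\alpha\le1/2$, and put $\eta=\alpha-\alpha'$. For $x\in C$, set*
$$b=g(x)-Ux,\qquad u=Ux+\alpha b,\qquad x_+=Proj_Cu,\qquad\phi=\langle b,u-o\rangle.$$
*Define $b',u',x'_+,\phi'$ likewise from $x'\in C$ and $\alpha'$. Write $\Delta$ for a primed quantity minus the unprimed one, and let $t=\|\Delta x\|$. Then*
$$\|\Delta x_+\|^2+\tfrac1{10}\|\Delta x_+-\Delta x\|^2\le t^2-\alpha t\psi(t)+2\eta(\phi-\phi')+\frac{4\eta^2}{\alpha}\|u-o\|^2,$$
*where the last term is $0$ if $\alpha=0$.*

*Proof.* Put $d=Ux'-Ux-\Delta x$. Since $R=\frac14I+\frac34\big(\frac13(I-2M)+\frac23W\big)$, both choices of $U$ satisfy $\|Ux'-Ux\|^2\le t^2-\frac13\|d\|^2$. We have
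$$\Delta u+\eta b'=\alpha(g(x')-g(x))+(1-\alpha)(Ux'-Ux).$$
The identity for the squared norm of a convex combination therefore gives
$$\|\Delta u\|^2+2\eta\langle b',\Delta u\rangle+\eta^2\|b'\|^2\le t^2-\alpha t\psi(t)-\tfrac16\|d\|^2-\tfrac\alpha2\|\Delta b\|^2.$$
Moreover,
$$-\langle b',\Delta u\rangle=\phi-\phi'+\langle\Delta b,u-o\rangle,\qquad 2\eta\langle\Delta b,u-o\rangle\le\tfrac\alpha4\|\Delta b\|^2+\tfrac{4\eta^2}\alpha\|u-o\|^2,$$
and $\|\Delta x_+\|^2+\|\Delta x_+-\Delta u\|^2\le\|\Delta u\|^2$. This proves the assertion with
$$\Gamma=\|\Delta x_+-\Delta u\|^2+\tfrac16\|d\|^2+\tfrac\alpha4\|\Delta b\|^2+\eta^2\|b'\|^2$$
in place of $\frac1{10}\|\Delta x_+-\Delta x\|^2$. Finally, $\Delta x_+-\Delta x=(\Delta x_+-\Delta u)+d+\alpha\Delta b-\eta b'$. By Cauchy–Schwarz, its squared norm is at most $(8+4\alpha)\Gamma\le10\Gamma$. □

Both of our main examples have the following form.

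**Lemma 2.4.** *Let $N\psi(1)\ge1$ and $N^{-1/2}\le s\le r_N$. Put*
$$\theta=\frac1{4\sqrt N},\quad\rho=\frac1{\sqrt{1+\theta^2}},\quad r=\frac s{16},\quad a=\frac{s^2}{16},\quad\kappa=\frac{2\psi(s)}s.$$
*Let $B$ be the closed ball of radius $2r$ about $0$ in a real Hilbert space $Z$, and let $C=[0,1]\times B\subset\mathbb R\oplus Z$. Let $f:[0,1]\to B$ be $\frac12$-Lipschitz. Let $\Theta:C\to B$ satisfy $\Theta(0,0)=0$ and*
$$\|\Theta(y,z)-\Theta(y',z')\|\le\|z-z'\|+4\theta r|y-y'|.$$
*Define*
$$T(y,z)=\big((1-a)y,\ \rho\Theta(y,z)\big),\qquad g(y,z)=\big(1,\ (1-\kappa)z+\kappa f(y)\big).$$

(a) *These data, used as in (2.2), define a problem of modulus $\psi$. Moreover, $\|x-Tx\|\ge\theta ry$ for $x=(y,z)\in C$.*

(b) *Let $x_n=(y_n,z_n)$ follow (2.2), with $y_1=1$ and $y_{N+1}<1/4$. Let $n_0$ be the last index with $y_{n_0}\ge3/4$. Then the numbers $\pi_n=1-\kappa\alpha_n-3\theta^2$ lie in $[1/4,1]$, and $\prod_{n=n_0}^N\pi_n\ge e^{-3}$.*

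*Proof.* (a) Clearly $\operatorname{diam}C\le2$ and $T(0,0)=(0,0)$. Since $4r=\sqrt a$, Cauchy–Schwarz gives $\rho^2\|\Delta\Theta\|^2\le\|\Delta z\|^2+a|\Delta y|^2$. As $(1-a)^2+a\le1$, the mapping $T$ is nonexpansive.

The mapping $g$ is $(1-\kappa/2)$-Lipschitz, which gives the modulus inequality at distances $t\le s$. Its range has diameter at most $s/4$, which gives the inequality for $t\ge s$. Finally, $\|x-Tx\|\ge ay=sry\ge\theta ry$.

(b) The first coordinate satisfies
$$y_{n+1}=y_n+\alpha_n(1-y_n)-ac_ny_n.\tag{2.3}$$
Hence $y_{n_0+1}\ge\frac34(1-a)>y_{N+1}$. Summing (2.3) over $n_0<n\le N$ gives $\frac14\sum_{n>n_0}\alpha_n\le aN$. Since $\kappa\le1/2$ and $\kappa aN\le1/8$, we obtain $\kappa\sum_{n\ge n_0}\alpha_n\le1$. Now use $3\theta^2N=3/16$ and $1-t\ge e^{-2t}$ on $[0,3/4]$. □

We shall also use the inequality $\rho\cos2\theta\ge1-3\theta^2$.

## 3. Main results

**Theorem 3.1.** *Let $\psi$ be a modulus and let $N\psi(1)\ge1$.*

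(i) *Among monotone controls,*
$$E_N^\downarrow(\psi)\asymp\frac{r_N}{\sqrt N}.$$

(ii) *Among all controls,*
$$E_N(\psi)\gtrsim\frac{\min\{r_N,N^{-1/4}\}}{\sqrt N}.$$

(iii) *If $p>3$, then*
$$E_N(\psi_p)\lesssim N^{-\frac12-\frac{p-2}{(p-1)^2}}\sqrt{\log N}.$$

*Each lower bound holds on a single problem that depends only on $N$ and $\psi$. It therefore also applies to controls of the respective class that are chosen adaptively. In (i), this problem has $H_1=\mathbb R^3$.*

*Proof.* For the upper bounds, we may assume that $N$ is large, since $\operatorname{res}\le2$ and $r_N/\sqrt N\ge1/N$. Put $L=\lfloor N/2\rfloor$. We design the last $L$ steps for an arbitrary starting point, and let the earlier steps repeat the parameters of the first of these.

Every step of (1.2) is nonexpansive. By (2.1), replacing $W_n$ by $W$ in the last $L$ steps changes the final residual by at most $4\delta^{N/2}/(1-\delta)\lesssim1/N$. We make this replacement in Steps 1 and 2, and renumber those steps from $0$.

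**Step 1. The upper bound in (i).** Put $\kappa=\psi(r_N)/r_N=1/(Nr_N^2)$. Then $1/\kappa\le N$, and
$$t\psi(t)\ge\kappa t^2-1/N,\quad\forall t\ge0.\tag{3.1}$$
For $0\le t\le L$, let
$$\tau_t=t+\frac{24}\kappa,\qquad\alpha(t)=\frac{12}{\kappa\tau_t}\Big(1-\frac tL\Big)^2.$$
Choose $\alpha_n=\alpha(n)\le1/2$, $\beta_n=\gamma_n=(1-\alpha_n)/2$ and $\mu_n=1$. This control is monotone, and
$$x_{n+1}=Proj_C\big(\alpha_ng(x_n)+(1-\alpha_n)Rx_n\big).$$
Use this formula also for $n=L$, and put $v_n=x_{n+1}-x_n$. Since $\alpha_L=0$, we have $\operatorname{res}(x_L)=\|v_L\|$.

Fix an integer $1\le m\le m_0:=\lfloor\sqrt N\rfloor$, and put $\eta_n=\alpha_n-\alpha_{n+m}$. Since $\tau_t\lesssim L$,
$$|\alpha'(t)|\lesssim\frac1{\kappa\tau_t^2},\qquad|\alpha''(t)|+|(\sqrt\alpha)'(t)|^2\lesssim\frac1{\kappa\tau_t^3}.$$
Together with $\eta_n^2/\alpha_n\le4(\sqrt{\alpha_n}-\sqrt{\alpha_{n+m}})^2$, this yields
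$$\eta_n\lesssim\frac m{\kappa\tau_n^2},\qquad|\eta_{n+1}-\eta_n|\lesssim\frac m{\kappa\tau_n^3},\qquad\frac{\eta_n^2}{\alpha_n}\lesssim\frac{m^2}{\kappa\tau_n^3}.\tag{3.2}$$

Apply Lemma 2.3 with $U=R$ to steps $n$ and $n+m\le L$. Here $\|b_n\|\le3$ and $\|u_n-o\|\le3$. Put $d_n=\|x_{n+m}-x_n\|$ and $\Phi_n=\phi_n+\dots+\phi_{n+m-1}$. Then $|\Phi_n|\le9m$, and
$$d_{n+1}^2+\tfrac1{10}\|v_{n+m}-v_n\|^2\le d_n^2-\alpha_nd_n\psi(d_n)+2\eta_n(\Phi_n-\Phi_{n+1})+36\frac{\eta_n^2}{\alpha_n}.\tag{3.3}$$

For $n\le L/2$ we have $\kappa\alpha_n\ge3/\tau_n$, and hence $\tau_{n+1}^3(1-\kappa\alpha_n)\le\tau_n^3$. Insert (3.1) into (3.3), multiply by $\tau_{n+1}^3$, and sum over $n<l$, where $l\le L/2+1$. By (3.2), the numbers $\tau_{n+1}^3\eta_n$ are $O(mN/\kappa)$ and have increments $O(m/\kappa)$. Summation by parts gives
$$\tau_l^3d_l^2+\sum_{n<l}\tau_{n+1}^3\|v_{n+m}-v_n\|^2\lesssim\frac1{\kappa^3}+\frac{N^2}\kappa+\frac{m^2N}\kappa\lesssim N^3r_N^2.$$
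Let $J$ be the set of integers in $[L/4,L/2]$. Uniformly in $m\le m_0$, we obtain
$$\max_{n\in J}\|x_{n+m}-x_n\|^2\lesssim r_N^2,\qquad\sum_{n\in J}\|v_{n+m}-v_n\|^2\lesssim r_N^2.$$

Observe that
$$v_n=\frac{x_{n+m_0}-x_n}{m_0}-\frac1{m_0}\sum_{m=1}^{m_0-1}(v_{n+m}-v_n).$$
It follows that $\sum_{n\in J}\|v_n\|^2\lesssim r_N^2$. So some $l\in J$ has $\|v_l\|^2\lesssim r_N^2/N$.

Finally, take $m=1$ in (3.3), discard the term containing $\psi$, and sum over $l\le n<L$. Summation by parts and (3.2) give
$$\operatorname{res}(x_L)^2=\|v_L\|^2\le\|v_l\|^2+O\Big(\frac1{\kappa N^2}\Big)\lesssim\frac{r_N^2}N.$$

**Step 2. Proof of (iii).** We now take the viscosity steps in long blocks. Within a block the iterates approach $o$, which reduces the last two terms in Lemma 2.3. Put
$$\sigma=\frac2{p-1}\in(0,1),\quad\ell=\frac2{1-\sigma},\quad P=\Big\lfloor\sqrt{\frac N{200\log N}}\Big\rfloor,\quad K=\Big\lfloor\frac N{8P}\Big\rfloor,$$
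and
$$\hat\alpha_k=\frac{K^{1-\sigma}}P\Big(1-\frac kK\Big)^\ell\quad(0\le k\le K).$$
For large $N$, all $\hat\alpha_k\le1/2$. Cycle $k$ consists of the $2P$ steps
$$x_{k,j+1}=(1-\hat\alpha_k)x_{k,j}+\hat\alpha_kg(x_{k,j})\quad(0\le j<P),\qquad x_{k+1,0}=S^Px_{k,P}.$$
The first $P$ steps have $\beta_n=\mu_n=0$. The others have $\alpha_n=0$, $\beta_n=\gamma_n=1/2$ and $\mu_n=1$. Run cycles $0,\dots,K-1$, and apply $S$ in all remaining steps, of which there are at least $N/5$. Cycle $K$ is used only in the analysis.

Let $t_{k,j}=\|x_{k,j}-o\|$. Since $\psi_p(t)\ge2^{-p-1}t^p$ on $[0,2]$, we have $t_{k,j+1}\le t_{k,j}-2^{-p-1}\hat\alpha_kt_{k,j}^p$. Lemma 2.2 gives $t_{k,j}^2\lesssim(j\hat\alpha_k)^{-\sigma}$ for $j\ge1$ and $k<K$. As $\sigma<1$, the sums $Z_k=\sum_{j<P}t_{k,j}^2$ satisfy
$$\hat\alpha_k(Z_k+Z_{k+1})\lesssim(P\hat\alpha_k)^{1-\sigma}=K^{(1-\sigma)^2-2}(K-k)^2\quad(k<K).\tag{3.4}$$
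For $Z_{k+1}$, we used $\hat\alpha_{k+1}\ge2^{-\ell}\hat\alpha_k$ when $k<K-1$. When $k=K-1$, we used $Z_K\le4P$ and $P\hat\alpha_{K-1}\le1$.

For $i=kP+j\le KP$ with $0\le j<P$, put $D_i=\|x_{k+1,j}-x_{k,j}\|^2$. Let $\eta_k=\hat\alpha_k-\hat\alpha_{k+1}$. Lemma 2.3 with $U=I$ and the nonexpansiveness of $S^P$ give, for $i<KP$,
$$D_{i+1}\le D_i-2^{-p-1}\hat\alpha_kD_i^{1+1/\sigma}+e_i,\qquad e_i=2\eta_k(\phi_{k,j}-\phi_{k+1,j})+\frac{4\eta_k^2}{\hat\alpha_k}t_{k,j}^2.$$
Here $|\phi_{k,j}|\le2t_{k,j}^2$, and
$$\eta_k\lesssim\frac{\hat\alpha_k}{K-k},\qquad|\eta_k-\eta_{k-1}|\lesssim\frac{\hat\alpha_k}{(K-k)^2}.$$
Sum by parts in $k$ for each fixed $j$. Every partial sum of the $e_i$ is then bounded in absolute value by a constant times
$$\max_{k<K}\eta_k(Z_k+Z_{k+1})+\sum_{k<K}\frac{\hat\alpha_kZ_k}{(K-k)^2}.$$
By (3.4), these partial sums have a common bound $\Lambda\lesssim K^{(1-\sigma)^2-1}=K^{-\sigma(2-\sigma)}$.

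The sequence $\widetilde D_i=D_i+\Lambda-\sum_{l<i}e_l$ is nonincreasing, and $D_i\le\widetilde D_i\le D_i+2\Lambda$. Either $\widetilde D_{KP}\le4\Lambda$, or $D_i\ge\widetilde D_i/2$ for all $i$. In the second case, Lemma 2.2 gives
$$\widetilde D_{KP}\lesssim\Big(P\sum_{k<K}\hat\alpha_k\Big)^{-\sigma}\lesssim K^{-\sigma(2-\sigma)}.$$
Since $\hat\alpha_K=0$ and $K\gtrsim\sqrt N$, in both cases $w=x_{K,0}$ satisfies
$$\varepsilon:=\|S^Pw-w\|=D_{KP}^{1/2}\lesssim N^{-\sigma(2-\sigma)/4}=N^{-(p-2)/(p-1)^2}.\tag{3.5}$$

Now put $v_n=S^{n+1}w-S^nw$. Then $\|v_n+\dots+v_{n+P-1}\|\le\varepsilon$, so
$$\|v_n\|\le\frac\varepsilon P+\sum_{j=n}^{n+P-1}\|v_{j+1}-v_j\|.$$
Lemma 2.3 with $\alpha=0$ gives $\|v_{j+1}-v_j\|^2\le10(\|v_j\|^2-\|v_{j+1}\|^2)$. Hence
$$\|v_n\|^2\le\frac{2\varepsilon^2}{P^2}+20P\big(\|v_n\|^2-\|v_{n+P}\|^2\big).$$
Iterating, we find for $n\ge N/5$ that
$$\|v_n\|^2\le\frac{2\varepsilon^2}{P^2}+4\Big(1-\frac1{20P}\Big)^{\lfloor n/P\rfloor}\lesssim\frac{\varepsilon^2\log N}N+\frac1{N^2}.$$
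Together with (3.5) and $(p-2)/(p-1)^2\le1/4$, this proves (iii).

**Step 3. The lower bound in (i).** Use Lemma 2.4 with $s=r_N$, $Z=\mathbb C$, $x_1=(1,r)$ and
$$\Theta(y,z)=e^{i\theta(1/2-y)_+}z,\qquad f(y)=r\min\{1,(4y-2)_+\}.$$
We must show that $\|x_{N+1}-Tx_{N+1}\|\gtrsim\theta r$. By Lemma 2.4(a), we may assume that $y_{N+1}<1/4$.

For a monotone control, $y_n^*=\alpha_n/(\alpha_n+ac_n)$ is nonincreasing. By (2.3), $y_{n+1}$ is a convex combination of $y_n$ and $y_n^*$. Induction gives $y_n\ge y_{n+1}\ge y_n^*$. The orbit therefore passes through the following phases in order.

- While $y_n\ge3/4$, we have $z_n\in[0,r]$ and $z_{n+1}=z_n-(1-\rho)c_nz_n+\kappa\alpha_n(r-z_n)\ge\rho z_n$. Thus $z_{n_0}\ge\rho^Nr\ge r/2$.
- While $1/2\le y_n<3/4$, the number $z_n$ stays real and nonnegative, and $z_{n+1}\ge\pi_nz_n$.
- When $y_n<1/2$, we have $f(y_n)=0$. So $z_{n+1}$ is $z_n$ times a number whose real part is at least $\pi_n$.

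By Lemma 2.4(b), $|z_{N+1}|\ge e^{-3}r/2$. At $x_{N+1}$, the rotation angle lies in $[\theta/4,\theta/2]$. Therefore
$$\|x_{N+1}-Tx_{N+1}\|\ge|z_{N+1}|\sin(\theta/4)\gtrsim\theta r.$$

**Step 4. Proof of (ii).** Let $d\nu(\xi)=(1-|\xi|)\,d\xi$ on $[-1,1]$. Its Fourier transform $\hat\nu(t)=4t^{-2}\sin^2(t/2)$ satisfies
$$\max\{0,1-t^2/12\}\le\hat\nu(t)\le\min\{1,4/t^2\}.\tag{3.6}$$
Let $Z=L^2(\nu\otimes\nu;\mathbb C)$, regarded as a real Hilbert space of functions of $(\xi,\zeta)$. Let $\Pi$ be the projection onto its ball of radius $r$ about $0$. Use Lemma 2.4 with
$$s=\min\{r_N,N^{-1/4}\},\qquad f=0,\qquad\Theta(y,z)=e^{i\theta(\xi+y\zeta)}\,\Pi z+\theta r\,(y-\tfrac12)_+,$$
and $x_1=(1,0)$. The choice of $s$ ensures that
$$a\le\theta/4.\tag{3.7}$$
Fix any control. As in Step 3, we may assume that $y_{N+1}<1/4$. Write $z=z_{N+1}$.

*A representation of $z$.* We have $\Pi z_n=\lambda_nz_n$ with $\lambda_n\in[1/2,1]$, where $\lambda_n=1$ if $\|z_n\|\le r$. Put
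$$\omega_n=1-\kappa\alpha_n-c_n+\rho\lambda_nc_n\in[\tfrac13,1],\qquad q_n=\rho\lambda_nc_n/\omega_n\in[0,1].$$
Then $c_n/3\le q_n\le3c_n$, and
$$z_{n+1}=\omega_n\big(1-q_n+q_ne^{i\theta(\xi+y_n\zeta)}\big)z_n+\rho c_n\theta r\,(y_n-\tfrac12)_+.\tag{3.8}$$
To expand the products, let $\epsilon_n$ be independent Bernoulli variables with means $q_n$, and set
$$X_k=\theta\sum_{k<n\le N}\epsilon_n,\qquad Y_k=\theta\sum_{k<n\le N}\epsilon_ny_n.$$
Then
$$z=\sum_{k=1}^Nw_k\chi_k,\qquad\chi_k=\mathbb E\,e^{i(\xi X_k+\zeta Y_k)},\qquad w_k=\rho c_k\theta r\,(y_k-\tfrac12)_+\prod_{n=k+1}^N\omega_n\ge0.$$
The variances of $X_k$ and $Y_k$ are at most $1/64$. Their means $\bar X_k$ and $\bar Y_k$ are nonincreasing in $k$, and $|\bar Y_k-\bar Y_l|\le|\bar X_k-\bar X_l|$.

With primes denoting an independent copy,
$$\langle\chi_k,\chi_l\rangle=\mathbb E\big[\hat\nu(X_k-X_l')\,\hat\nu(Y_k-Y_l')\big].$$
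By (3.6), this is nonnegative, and it is at least $3/4$ if $|\bar X_k-\bar X_l|\le1$. Group the indices with $w_k>0$ according to the value of $\lfloor\bar X_k\rfloor$. List the nonempty groups as $G_1,G_2,\dots$ in order of time, and put $m_j=\sum_{k\in G_j}w_k$. Then
$$\|z\|^2\ge\tfrac34\sum_jm_j^2.\tag{3.9}$$

*We show that $\|z\|\gtrsim r$.* Both summands in (3.8) are nonnegative combinations of functions $e^{i(u\xi+v\zeta)}$. Since $\hat\nu\ge0$, their inner product is nonnegative. The multiplier of $z_n$ has real part at least $\lambda_n\pi_n$. Hence
$$\|z_{n+1}\|\ge\pi_n\min\{\|z_n\|,r\}.$$
If $\|z_n\|\ge r$ for some $n\ge n_0$, then Lemma 2.4(b) gives $\|z\|\ge e^{-3}r$.

Otherwise, $\lambda_n=1$ and $\omega_n\ge\pi_n$ for all $n\ge n_0$. The first coordinate falls by at most $ac_n$ in step $n$, and it falls by more than $1/2$ after time $n_0$. By (3.7), there is a first index $n_1\le N$ with $\theta\sum_{n=n_0}^{n_1}c_n\ge1/2$, and $y_k\ge5/8$ for $n_0\le k\le n_1$. Thus
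$$\sum_{k=n_0}^{n_1}w_k\ge\rho e^{-3}r/16.$$
Since $\bar X_{n_0}-\bar X_{n_1}\le3(\frac12+\theta)<2$, these indices meet at most three groups. Now (3.9) gives $\|z\|\gtrsim r$.

*We show that $\|\xi z\|\gtrsim\|z\|$.* Suppose that $w_k>0$, so that $y_k>1/2$, and that $\bar X_k-\bar X_l\ge1$. Let $l'\le l$ be the first index with $\bar X_k-\bar X_{l'}\ge1$. For $k<n\le l'$, we have $\sum_{j=k}^{n-1}c_j\le1+3/\theta$. By (2.3) and (3.7),
$$y_n\ge\tfrac12\exp\big(-2a(1+3/\theta)\big)\ge\tfrac12e^{-2}>\tfrac1{16}.$$
Consequently, $\bar Y_k-\bar Y_l\ge1/16$. Applying this to every second group gives
$$|\bar Y_k-\bar Y_l|\ge\tfrac1{16}\big\lfloor|j-j'|/2\big\rfloor\qquad(k\in G_j,\ l\in G_{j'}).$$
Chebyshev's inequality and (3.6) then yield $\mathbb E\,\hat\nu(Y_k-Y_l')\lesssim(1+|j-j'|)^{-2}$. For every fixed $\xi$, we conclude from (3.9) that
$$\int|z(\xi,\zeta)|^2d\nu(\zeta)\le\sum_{k,l}w_kw_l\,\mathbb E\,\hat\nu(Y_k-Y_l')\lesssim\sum_{j,j'}\frac{m_jm_{j'}}{(1+|j-j'|)^2}\lesssim\sum_jm_j^2\lesssim\|z\|^2.$$
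So there is an absolute constant $\xi_0>0$ such that the strip $|\xi|\le\xi_0$ carries at most half of $\|z\|^2$. This proves that $\|\xi z\|\gtrsim\|z\|$.

*Conclusion.* Let $x=x_{N+1}=(y,z)$. Since $y<1/2$, the constant term in $\Theta(y,z)$ vanishes. For real $t$ and $\varphi$, we have $|1-te^{i\varphi}|\ge|\sin\varphi|$. Hence
$$\|x-Tx\|\ge\tfrac\theta2\|(\xi+y\zeta)z\|\ge\tfrac\theta2\|\xi z\|-\theta ry.$$
Adding the bound $\|x-Tx\|\ge\theta ry$ of Lemma 2.4(a), we obtain $\|x-Tx\|\ge\frac\theta4\|\xi z\|\gtrsim\theta r$. This completes the proof. □

Theorem 3.1 has the following consequences.

**Corollary 3.2.** *Let $p\ge1$ and $N\ge4$. Then*
$$E_N^\downarrow(\psi_p)\asymp N^{-\frac12-\frac1{p+1}}.$$
*If $p\le3$, then $E_N(\psi_p)\asymp E_N^\downarrow(\psi_p)$. If $p>3$, then*
$$\frac{E_N(\psi_p)}{E_N^\downarrow(\psi_p)}\lesssim N^{-\frac{p-3}{(p+1)(p-1)^2}}\sqrt{\log N}\longrightarrow0.$$
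*Thus monotone controls attain the optimal order if and only if $p\le3$.*

*Proof.* Here $r_N=(4/N)^{1/(p+1)}$, which is $O(N^{-1/4})$ when $p\le3$. For $p>3$, use
$$\frac{p-2}{(p-1)^2}-\frac1{p+1}=\frac{p-3}{(p+1)(p-1)^2}.\qquad\square$$

**Corollary 3.3.** *Let $0<\kappa\le1/4$ and $\psi(t)=\kappa t$, so that $g$ ranges over the Banach contractions with constant $1-\kappa$. With constants independent of $\kappa$,*
$$E_N^\downarrow(\psi)\asymp\frac1{\sqrt\kappa\,N}\quad(N\ge\kappa^{-1}),\qquad E_N(\psi)\asymp\frac1{\sqrt\kappa\,N}\quad(N\ge\kappa^{-2}).$$

*Proof.* Here $r_N=(\kappa N)^{-1/2}$, which is at most $N^{-1/4}$ when $N\ge\kappa^{-2}$. □

**Remark 3.4.** (a) Steps 3 and 4 apply to (2.2) with any $\alpha_n,c_n\ge0$ such that $\alpha_n+c_n\le1$, provided in Step 3 that $c_n>0$ and $\alpha_n/c_n$ is nonincreasing. They therefore also cover Moudafi's method and its Mann-type relaxations.

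(b) Knowledge of $N$ is essential in Corollary 3.2 when $p>1$. The problem $C=[0,1]$, $T\equiv0$, $g\equiv1$ has $\operatorname{res}(x_{N+1})\gtrsim\alpha_N$. Next, let $C$ be the disc of diameter $t=(1+\sum_{n\le N}\alpha_n)^{-1/(p-1)}$ about $0$ in $\mathbb C$. Take $Tz=e^{i\theta}z$, $g(z)=(1-t^{p-1}/4)z$ and $x_1=t/2$, with $\theta$ as in Lemma 2.4. Estimating the real parts of the multipliers as in Step 3 gives
$$\operatorname{res}(x_{N+1})\gtrsim N^{-1/2}\Big(1+\sum_{n\le N}\alpha_n\Big)^{-1/(p-1)}.\tag{3.10}$$
Suppose that one predetermined infinite control has worst-case residual $O(N^{-q})$ for all $N$, where $0<q<1$. The first example gives $\alpha_n=O(n^{-q})$. Then (3.10) forces $q\le\frac12+\frac1{2p}<\frac12+\frac1{p+1}$.

(c) For $p>3$, we have not determined the exact order over all controls. Theorem 3.1 and (3.10) give
$$N^{-\frac12-\min\{\frac14,\frac1{p-1}\}}\lesssim E_N(\psi_p)\lesssim N^{-\frac12-\frac{p-2}{(p-1)^2}}\sqrt{\log N}.$$
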